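# A Perfect Forecaster Is Not Enough: The Computational Price of Censoring in In-Context Inventory Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of the sampling step of in-context generative posterior sampling (ICGPS) for the censored newsvendor. Suppose that the exact Bayesian forecaster of the next demand, given past demands, is available. Can it be turned into completions consistent with the observed stockouts, or into any policy as good as the ideal sampler? We show that in general this cannot be done efficiently. For every policy with a polynomial budget of forecaster calls, there is a prior on $O(\log T)$ demand levels under which the ideal sampler has regret $O(\log T)$ and the policy has regret $\widetilde\Omega(\sqrt T)$. The latter rate is attainable with no model at all. If learning parity with noise is hard, a gap of $T^{\varepsilon}$ against $\widetilde\Omega(\sqrt T)$ holds for all polynomial-time policies that know the prior, although the exact forecaster runs in polynomial time. Both gaps disappear when demand is observed. We then give a sampler that reweights product-limit imputations by the forecaster. With $K$ demand levels and maximal orders placed with probability $\eta$, it needs $(C/\eta)^{(K-1)/2}$ particles for constant accuracy under every prior, and we prove that a budget of $(1/\eta)^{\Omega(K)}$ is necessary. Without such coverage, matching the ideal regret takes a budget of $T^{\Theta(K)}$.

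## 1 Introduction

A retailer who runs out of stock learns only that demand exceeded the order. Mukherjee et al. (2026) handle this censoring by generation. In each period, their ICGPS policy draws a demand trajectory that agrees with past sales and orders the quantity that is optimal for it. Their benchmark is the ideal policy, which draws the trajectory from its true conditional law.

Regret of order $\sqrt T$ is attainable in this problem without any model (Huh and Rusmevichientong, 2009). The reason to learn a model is that the ideal policy can do far better on the prior at hand. To realize this gain, Mukherjee et al. assume that the conditional law given a censored history factorizes into steps that can be sampled. They build their sampler on a pretrained time-series forecaster, which takes a sequence of demand values as its input.

We ask whether such a sampler can always be built. To isolate the question, we remove all statistical error and let the forecaster be the exact posterior predictive of the true prior. If demand were observed, one call per period would then give the Bayes-optimal policy. We prove that under censoring the same forecaster can be nearly worthless, and we determine, up to constants in the exponent, how many calls restore its value.

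### 1.1 Contributions

*Methodology.* We give a completion sampler that uses only uncensored prompts (Algorithm 1). We also construct demand laws with two latent factors that stay independent under every uncensored prompt, while sales reveal their sum. All our lower bounds come from this construction.

*Theory.* Theorem 1 is an unconditional regret lower bound for policies that access the prior through its forecaster. Theorem 2 gives a lower bound for all efficient policies under a standard cryptographic assumption, so it also covers models trained directly on censored episodes. Theorem 3 concerns max-order coverage, which Mukherjee et al. introduce for identifiability. We show that it also determines the cost of sampling.

### 1.2 Related Work

*Posterior sampling via generation.* Cai et al. (2024) and Zhang et al. (2025) implement Thompson sampling by generating missing outcomes. In their setting an outcome is either seen or entirely missing, so the seen outcomes can be placed first in the prompt. Mukherjee et al. (2026) extend the approach to censoring and bound the regret in terms of a completion mismatch. We study whether a good completion kernel can be computed.

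*Learning the newsvendor under censored demand.* The statistical price of censoring is known to be small (Besbes and Muharremoglu, 2013; Lugosi et al., 2017). Chen et al. (2025) analyze Thompson sampling for this problem. Braden and Freimer (1991) characterize families that keep fixed-dimensional sufficient statistics under censoring. We know of no earlier regret lower bound for this problem that is caused by computation.

*Predictive inference from censored data.* Fong and Lehmann (2022) pose the sampling problem studied here. They observe that sequential tail imputation is incorrect, and they correct it by sequential Monte Carlo, following Kong et al. (1994). Vargas Vieyra (2026) uses iterated imputation with tabular foundation models. We provide a particle bound that holds for every prior, and lower bounds that apply to every method with this kind of access.

*Hardness of conditioning.* Conditioning a general autoregressive model on constraints is intractable (Botta et al., 2025; Pachet and Roy, 2026). Closest in spirit to our results, Gupta et al. (2024) separate posterior from unconditional sampling for diffusion models, and Golowich et al. (2024) use parity with noise to separate reinforcement learning from regression. These results do not cover scalar, conditionally i.i.d. demands under threshold constraints. In addition, hardness of sampling alone does not imply that good orders are hard to find.

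## 2 Background

### 2.1 Inventory control with censored demand

Demand takes values in a known set $\mathcal Y=\{y_1<\dots<y_K\}\subset[0,B]$, with $K\ge2$. A task $P$ is drawn from a prior $\xi$, and given $P$ the demands $D_1,D_2,\dots$ are i.i.d. with law $P$. We write $P_\xi$ for their joint law. In period $t$ the policy orders $X_t\in[0,B]$ and observes
$$S_t=\min\{D_t,X_t\},\qquad C_t=\mathbf 1\{D_t\le X_t\}.$$
The history $H_t$ lists the orders and observations up to period $t$.

For costs $h,b>0$, let $f_P(x)=\mathbb E_P[h(x-D)_++b(D-x)_+]$. It is minimized by the left $\gamma$-quantile $x^\star$ of $P$, where $\gamma=b/(b+h)$. The Bayesian regret is
$$\mathrm{BayesReg}_T(\pi;\xi)=\mathbb E\sum_{t=1}^T\big(f_P(X_t)-f_P(x^\star)\big).$$
Each summand is at most $\bar B:=(h+b)B$. Throughout, $c$, $C$ and $T_0$ denote positive constants that depend only on $h,b,B$.

### 2.2 Generative posterior sampling

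The *ideal policy* $\pi_\star$ draws a completion from $\mathrm{Law}(D_{1:T}\mid H_{t-1})$ and orders its left empirical $\gamma$-quantile $\hat x$. Thompson sampling $\pi_{\rm TS}$ draws a task from the posterior and orders its left $\gamma$-quantile. A policy has *max-order coverage* $\eta$ if $\mathbb P(X_t=B\mid H_{t-1})\ge\eta$ for all $t$.

The *error* of a completion sampler after $n$ periods is the total variation distance between its output law and $\mathrm{Law}(D_{1:T}\mid H_n)$, averaged over $H_n$. Our lower bounds therefore concern typical histories.

### 2.3 Forecasters and wrappers

**Definition 1 (Forecaster).** For a prompt $z\in\mathcal Y^n$ of positive probability, let $q(y\mid z)=P_\xi(D_{n+1}=y\mid D_{1:n}=z)$. A forecaster for $\xi$ takes a prompt $z$ and an integer precision $p\ge1$, and returns a vector $\tilde q$ with
$$e^{-2^{-p}}q(y\mid z)\le\tilde q(y)\le e^{2^{-p}}q(y\mid z)\qquad\text{for all }y\in\mathcal Y.$$
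This call costs $p$. Prompts may have any length and need not resemble the data.

**Definition 2 (Wrapper).** A wrapper with budget $Q$ is a randomized procedure that knows $T,\mathcal Y,h,b,B$, accesses $\xi$ only through a forecaster, and spends at most $Q$ on every run. Computation between calls is unlimited.

Wrappers include sequential tail conditioning, Gibbs sampling and particle filters. They also include training a new model on censored episodes simulated from the forecaster.

**Remark 1 (Two easy cases).** If demand is observed, the $\gamma$-quantile of $q(\cdot\mid D_{1:t-1})$ minimizes the posterior expected cost in every period. A wrapper with budget $T\lceil\log_2T\rceil$ then has regret at most $\mathrm{BayesReg}_T(\pi_\star;\xi)+C$.

If exact predictions are available for *censored* prompts, an exact completion takes at most $T$ calls. Each censored demand in turn is predicted from all the other records, drawn conditionally on exceeding its order, and substituted into the record. The future is then generated autoregressively.

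## 3 Methodology

Two obstacles shape the analysis.

*Obstacle 1: A stockout cannot be entered in the prompt or left out of it.* Its likelihood $P(D>X_s)$ depends on the task, so dropping it changes the posterior. Imputing it correctly requires conditioning on all the other stockouts.

*Obstacle 2: Wrappers are powerful.* By the chain rule, a wrapper can evaluate the probability of any complete trajectory. It can also order $B$ and obtain uncensored data. A regret lower bound must defeat both options while leaving the ideal policy able to learn cheaply.

### 3.1 Completion by reweighted product-limit imputation

Let $P_0$ be the joint law of the demands under the Dirichlet$(\frac12,\dots,\frac12)$ prior. Under this prior the discrete hazards are independent beta variables, and they remain so after right-censored observations (Ferguson and Phadia, 1979). We use the resulting Bayesian version of Kaplan–Meier imputation as a proposal for sampling-importance-resampling (Rubin, 1987).

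**Algorithm 1.** *Input:* history $H_n$, number of particles $M$, precision $p$.

1. For $j<K$, let $n_j=\#\{s:C_s=1,S_s=y_j\}$ and
$$n_j^>=\#\{s:C_s=1,S_s>y_j\}+\#\{s:C_s=0,X_s\ge y_j\}.$$
2. Generate $M$ independent particles as follows. Draw independent $\theta_j\sim\mathrm{Beta}(\frac12+n_j,\frac{K-j}2+n_j^>)$ for $j<K$, and set $\theta_K=1$. Copy the revealed demands. Draw each censored demand independently from the law $y_j\mapsto\theta_j\prod_{l<j}(1-\theta_l)$, conditioned on exceeding its order.
3. Give a particle $z\in\mathcal Y^n$ the weight $P_0(z)^{-1}\prod_{s\le n}\tilde q(z_s\mid z_{1:s-1})$, stopping at the first zero factor.
4. Select a particle with probability proportional to its weight. Extend it to length $T$ by sampling from normalized forecasts. If all weights vanish, return any trajectory.

### 3.2 Two-factor demand laws

Let $\kappa=\min\{\gamma,1-\gamma\}/10$. Fix integers $d\ge1$ and $L\ge2$, and reals $0<r\le1/10$ and $0\le\delta\le\kappa$. Put
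$$K=5d+2,\qquad\mu=\kappa/d,\qquad\lambda=1+r/L.$$
The set $\mathcal Y$ consists of $2d$ *low* levels in $[0,B/4)$, the two levels $B/4$ and $B/2$, and $3d$ *high* levels in $[3B/4,B]$. For $u,v\in\{0,\dots,L-1\}^d$ and $\sigma\in\{\pm1\}$, define the task $P_{u,\sigma,v}$ by the following table, where $1\le i\le d$.

| Level | Probability |
|---|---|
| low $(i,\pm)$ | $\mu\lambda^{\pm u_i}\lambda^{\pm v_i}$ |
| $B/4$ | $\gamma-2\kappa+\sigma\delta$ |
| $B/2$ | $1-\gamma-3\kappa-\sigma\delta$ |
| high $(i,\pm)$ | $\mu\lambda^{\pm u_i}(2-\lambda^{\pm v_i})$ |
| high $(i,0)$ | $\mu(5-2\lambda^{u_i}-2\lambda^{-u_i})$ |

**Lemma 1 (Structure of the tasks).**

(a) *The table defines a probability law. Every low or high level has probability in $[(1-3r)\mu,(1+3r)\mu]$.*

(b) *The low probabilities depend only on $w=u+v$, and their sum lies in $[2\kappa,2\kappa+5\kappa r^2]$.*

(c) *We have $P_{u,\sigma,v}(y)=\phi_y(u,\sigma)\psi_y(v)$, where each of $\log\phi_y$ and $\log\psi_y$ ranges in a fixed interval of length one. If $(u,\sigma)$ and $v$ are independent under the prior, then for every prompt $z$,*
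$$q(y\mid z)=\mathbb E[\phi_y\mid z]\;\mathbb E[\psi_y\mid z].$$
*The first factor is determined by $z$ and the prior of $(u,\sigma)$, and the second by $z$ and the prior of $v$.*

*Proof.* The five levels with index $i$ have total mass $5\mu$, so the masses sum to one. The bounds follow from $\lambda^{\pm u_i},\lambda^{\pm v_i}\in[e^{-r},e^r]$ and $2\cosh(2r)\le2+5r^2$. For (c), take $\psi_y=\lambda^{\pm v_i}$ on low $(i,\pm)$, take $\psi_y=2-\lambda^{\pm v_i}$ on high $(i,\pm)$, and take $\psi_y=1$ elsewhere. The likelihood of $z$ is $\prod_s\phi_{z_s}\prod_s\psi_{z_s}$, so the two factors are updated separately. ∎

When $\delta=r^2$, the sign $\sigma$ decides whether $B/4$ or $B/2$ is optimal. Either order costs $O(\delta)$ and reveals information about $u+v$. Separating $u$ from $v$ by observation requires expensive orders of at least $3B/4$.

### 3.3 Theoretical analysis

#### 3.3.1 Regret of wrappers

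**Theorem 1 (Black-box lower bound).** *Let $T\ge T_0$, let $d,Q\ge1$ be integers, and let $K=5d+2$. For every wrapper policy $\pi$ with budget $Q$, there are a prior $\xi$ on $K$ levels and a forecaster for $\xi$ such that*
$$\mathrm{BayesReg}_T(\pi_\star;\xi)\le C\,d\,(Q^2T)^{2/d},\qquad\mathrm{BayesReg}_T(\pi;\xi)\ge c\sqrt{T/\log T}.$$
*With $\pi_{\rm TS}$ in place of $\pi_\star$, the same statement holds with the lower bound $c\sqrt T$.*

**Proof Sketch.** The prior picks $(u,\sigma)$ from one random list and $v$ from another. The sum $u+v$ identifies the chosen entries, so the ideal policy learns $\sigma$ from cheap orders. Conversely, any policy with small regret yields a procedure that computes $\sigma$ from $u+v$. By Lemma 1(c), two parties holding one list each can answer every call with a short exchange. A communication bound then shows that the procedure needs many calls. Appendix B.2 gives the full proof.

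**Remark 2 (Interpretation of Theorem 1).** Taking $d=\lceil\log(Q^2T)\rceil$ makes the ideal regret $O(\log(QT))$. For $Q=T^a$, a constant number $O((1+a)/\varepsilon)$ of levels already makes it $O(T^\varepsilon)$. All tasks in the hard prior have the same support, and their likelihood ratios are $1+\widetilde O(T^{-1/4})$. The obstruction is therefore not a lack of overlap.

#### 3.3.2 Regret of efficient policies

The prior in Theorem 1 has a long description. We next let the policy see a short one.

**Assumption 1 (Learning parity with noise; Blum et al., 1993).** Let $s,g_1,\dots,g_{8k}$ be uniform in $\mathbb F_2^k$ and let $\nu_1,\dots,\nu_{8k}$ be Bernoulli$(1/8)$, all independent. No polynomial-size circuit family recovers $s$ from $(g_j,\langle g_j,s\rangle+\nu_j)_{j\le8k}$ with non-negligible probability.

**Theorem 2 (White-box lower bound).** *Let $h,b,B$ be rational and $0<\varepsilon<1/2$. For all large $T$ there is a family $\Xi_T$ of priors, each on at most $T^\varepsilon$ levels and specified by $T$ and at most $T^\varepsilon$ further bits, with the following properties.*

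(i) *The predictive $q(\cdot\mid z)$ is exactly computable, for every prompt $z$, in time polynomial in the lengths of the specification and of $z$.*

(ii) *Every $\xi\in\Xi_T$ satisfies $\mathrm{BayesReg}_T(\pi_\star;\xi)\le T^\varepsilon$.*

(iii) *Under Assumption 1, every policy $\pi$ that is given the specification and runs in time polynomial in $T$ satisfies, for all large $T$,*
$$\max_{\xi\in\Xi_T}\mathrm{BayesReg}_T(\pi;\xi)\ge c\sqrt{T/\log T}.$$

**Proof Sketch.** As in the normal realization of a linear code (Forney, 2001), we separate repetition constraints from parity constraints. The factor $v$ holds copies of the secret bits, and $u$ holds masks with biased parities. Inference on either factor alone is easy. Their sum is a set of noisy parity equations, and $\sigma$ is hidden by one further parity. Appendix B.3 gives the full proof.

**Remark 3 (Interpretation of Theorem 2).** On $\Xi_T$, the Bayes-optimal policy for observed demand runs in polynomial time. Under censoring, sales still suffice for regret $T^\varepsilon$, but no efficient policy attains it throughout the family. The policy may simulate censored episodes from the prior and train on them. Hence no polynomial-time meta-training procedure closes the gap.

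#### 3.3.3 Linking coverage to the cost of sampling

Put $\eta_n=\min\{1,\max\{\eta,K/n\}\}$, with $\eta_0=1$.

**Theorem 3 (Cost of a completion).**

(a) *There is an absolute constant $C_*$ with the following property. For every prior, every policy with coverage $\eta\in[0,1]$, every $n\le T$ and every $\varepsilon\in(0,1)$, Algorithm 1 has error at most $\varepsilon$ when*
$$M\ge\varepsilon^{-4}(C_*/\eta_n)^{(K-1)/2},\qquad p=\lceil\log_2(4T/\varepsilon)\rceil.$$
*Its budget is at most $(Mn+T)p$.*

(b) *Let $K=5d+2$, $0<\eta\le c$ and $100d/\eta\le n\le T$. Let the history come from independent orders, equal to $B$ with probability $\eta$ and to $B/2$ otherwise. Every wrapper with budget at most $(c/\eta)^{(K-2)/20}$ has error at least $1/2$ for some prior and forecaster.*

**Proof Sketch.** For (a), the law $P_0$ has redundancy about $\frac{K-1}2\log n$ on the complete data. At least about $\frac{K-1}2\log(\eta n)$ of it is spent on the observed data, and only the difference enters the importance weight. For (b), we scale the two-factor tasks so that $n$ complete demands locate $u$, while $\eta n$ of them do not. Appendix B.4 gives the full proof.

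**Remark 4 (Interpretation of Theorem 3).** At fixed coverage, the number of particles does not grow with the horizon. For small $\eta$, the dependence $(1/\eta)^{\Theta(K)}$ is optimal. Exploratory orders thus substitute for computation.

#### 3.3.4 Final budget for matching the ideal policy

**Corollary 1.** *Let $\pi_\star^\eta$ order $B$ with probability $\eta$ and otherwise act as $\pi_\star$. A wrapper with budget $O(T^{10}\log T)\,(C_*/\eta_T)^{(K-1)/2}$ has regret at most $\mathrm{BayesReg}_T(\pi^\eta_\star;\xi)+\bar B$ for every $\xi$.*

*In particular, fix $K=5d+2$ with $d\ge10$. For large $T$, a budget of $T^{K/2+10}$ guarantees regret $O(1+\mathrm{BayesReg}_T(\pi_\star;\xi))$ for all $\xi$, and a budget of $T^{(K-2)/100}$ does not.*

*Proof.* Replace the exact completion in $\pi_\star^\eta$ by Algorithm 1 with $\varepsilon=T^{-2}$, and couple the two policies until their orders first differ. By Theorem 3(a), this happens in any given period with probability at most $T^{-2}$. The regrets therefore differ by at most $\bar B$. Taking $\eta=0$ gives the sufficient budget. For the last claim, Theorem 1 with $Q=\lfloor T^{d/20}\rfloor$ gives ideal regret at most $CdT^{2/5}$. ∎

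## 4 Conclusion

Under censoring, perfect prediction of demand does not yield efficient Bayesian inventory control. Sales can contain enough information for logarithmic regret while every polynomial-budget use of the forecaster stays near the prior-free rate. Max-order coverage removes the horizon from the number of particles, but the exponential dependence on the number of demand levels remains.

Our lower bounds are worst-case over priors, and they do not say that priors met in practice are hard. The exponents $(K-2)/20$ and $(K-1)/2$ in Theorem 3 differ by a constant factor, which we leave open. It would also be useful to find broad structural conditions under which a polynomial budget suffices.

## References

- Babai, L., Frankl, P., and Simon, J. (1986). Complexity classes in communication complexity theory. *FOCS*.
- Besbes, O. and Muharremoglu, A. (2013). On implications of demand censoring in the newsvendor problem. *Management Science*.
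- Blum, A., Furst, M., Kearns, M., and Lipton, R. (1993). Cryptographic primitives based on hard learning problems. *CRYPTO*.
- Botta, E., et al. (2025). On the query complexity of verifier-assisted language generation. arXiv:2502.12123.
- Braden, D. and Freimer, M. (1991). Informational dynamics of censored observations. *Management Science*.
- Cai, T., Namkoong, H., Russo, D., and Zhang, K. (2024). Active exploration via autoregressive generation of missing data. arXiv:2405.19466.
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*.
- Chen, L., Qin, H., Xu, Y., Zhu, R., and Zhang, W. (2025). Thompson sampling for repeated newsvendor. arXiv:2502.09900.
- Ferguson, T. and Phadia, E. (1979). Bayesian nonparametric estimation based on censored data. *Annals of Statistics*.
- Fong, E. and Lehmann, B. (2022). A predictive approach to Bayesian nonparametric survival analysis. *AISTATS*.
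- Forney, G. D. (2001). Codes on graphs: normal realizations. *IEEE Transactions on Information Theory*.
- Goldreich, O. and Levin, L. (1989). A hard-core predicate for all one-way functions. *STOC*.
- Golowich, N., Moitra, A., and Rohatgi, D. (2024). Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774.
- Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. arXiv:2402.12727.
- Huh, W. T. and Rusmevichientong, P. (2009). A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research*.
- Kong, A., Liu, J., and Wong, W. (1994). Sequential imputations and Bayesian missing data problems. *JASA*.
- Krichevsky, R. and Trofimov, V. (1981). The performance of universal encoding. *IEEE Transactions on Information Theory*.
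- Lugosi, G., Markakis, M., and Neu, G. (2017). On the hardness of inventory management with censored demand data. arXiv:1710.05739.
- Mukherjee, S., Pham, A.-D., Pibernik, R., and Xu, Y. (2026). In-context learning for data-driven censored inventory control. arXiv:2605.14840.
- Pachet, F. and Roy, P. (2026). Hidden biases in conditioning autoregressive models. arXiv:2604.07855.
- Razborov, A. (1992). On the distributional complexity of disjointness. *Theoretical Computer Science*.
- Rubin, D. (1987). Comment on "The calculation of posterior distributions by data augmentation". *JASA*.
- Vargas Vieyra, M. (2026). Staying alive: uncensored survival analysis with tabular foundation models. arXiv:2606.03689.
- Zhang, K., Cai, T., Namkoong, H., and Russo, D. (2025). Contextual Thompson sampling via generation of missing data. arXiv:2502.07064.

## A Notations

**Two-factor tasks.** Put $\rho=\log\lambda$, so that $r/(2L)\le\rho\le r/L$. The *low record* $Z_t$ equals $D_t$ if $D_t<B/4$, and a blank symbol otherwise. Its law depends only on $w=u+v$. It is observed whenever $X_t\ge B/4$.

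**Regret scaling.** The regret bounds use parameters with
$$\delta=r^2,\qquad T^{-1/2}\le\delta\le\kappa/20.\tag{1}$$

**Random lists.** Let $\mathcal U=(u^j,\sigma^j)_{j\le N}$ and $\mathcal V=(v^j)_{j\le N}$ have independent uniform entries. The prior $\xi_{\mathcal U,\mathcal V}$ draws independent uniform indices $I,J$ and sets $(u,\sigma,v)=(u^I,\sigma^I,v^J)$.

**Likelihoods.** For a demand sequence $z$, we write $P(z)$ for its i.i.d. probability under task $P$, and $\widehat P(z)=\max_PP(z)$.

## B Theoretical Proofs

### B.1 Standard Lemmas

Lemma 2 is a simple form of the principle of Chatterjee and Diaconis (2018). Lemma 3 collects estimates in the style of Krichevsky and Trofimov (1981). We prove the forms that we need.

**Lemma 2 (Resampling).** *Let a target law on a finite set have density $W$ with respect to a proposal. Draw $M$ independent proposals and select one with probability proportional to $W$. The result is within total variation $\mathbb E_{\rm target}\min\{1,W/M\}$ of the target.*

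*Proof.* The other $M-1$ weights have mean one. By Jensen's inequality, a point $z$ is returned with at least $M/(W(z)+M-1)$ times its target probability. Summing the shortfalls gives the claim. ∎

**Lemma 3 (Dirichlet mixture).** *Let $g(n)=\Gamma(n+K/2)\big/\big(\Gamma(K/2)(n/e)^n\big)$, with $0^0=1$.*

(a) *For $z\in\mathcal Y^n$, we have $\widehat P(z)\le g(n)P_0(z)\le2^{K/2}\widehat P(z)$.*

(b) *For $k\le n$, we have $g(n)/g(k)\le\sqrt2\,4^K\big(\max\{n,K\}/\max\{k,K\}\big)^{(K-1)/2}$.*

(c) *If $z$ is an i.i.d. sample of fixed length from $P$, then $\mathbb E\big[(\widehat P(z)/P(z))^{1/2}\big]\le3^{K-1}$.*

*Proof.* Let $\omega(m)=\Gamma(m+\frac12)/(\sqrt\pi(m/e)^m)$. By concavity of the logarithm,
$$\log\frac{\omega(m+1)}{\omega(m)}=\log(m+\tfrac12)-\int_m^{m+1}\log x\,dx\ge0.$$
Thus $\omega$ increases from $1$ to its Stirling limit $\sqrt2$. If $z$ has counts $m_1,\dots,m_K$, the Dirichlet integral gives $g(n)P_0(z)=\widehat P(z)\prod_j\omega(m_j)$. This proves (a).

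For (b), use
$$\frac{g(m+1)}{g(m)}=\Big(1+\frac{K-1}{2m+1}\Big)\frac{\omega(m+1)}{\omega(m)}.$$
The ratios of $\omega$ multiply to at most $\sqrt2$. The brackets with $m<K$ multiply to at most $\prod_{m<K}\frac{m+K}{m+1}\le4^K$. Each later bracket is at most $(1+1/m)^{(K-1)/2}$, and these factors telescope.

For (c), factor the likelihood into its $K-1$ hazards. Then $\log(\widehat P/P)$ is a sum of $K-1$ binomial maximum log-likelihood ratios. Given the counts at lower levels, each exceeds $x$ with probability at most $2e^{-x}$, by Chernoff's bound. Its conditional exponential moment of order $1/2$ is therefore at most $3$. ∎

### B.2 Proof of Theorem 1

#### B.2.1 Supporting Lemmas

**Lemma 4 (Per-period regret).** *Under (1), $x^\star=B/4$ if $\sigma=1$ and $x^\star=B/2$ if $\sigma=-1$. The regret of an order $x$ is*

- *at most $\bar B\delta$ if $B/4\le x\le B/2$;*
- *at least $\bar B\delta/11$ if $\sigma=1$ and $x>3B/8$, or if $\sigma=-1$ and $x\le3B/8$;*
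- *at least $\bar B\kappa$ if $x\ge3B/4$.*

*Proof.* Let $F$ be the demand distribution function. We use Lemma 1(b) and $5\kappa r^2\le\delta/4$. On $[0,B/4)$ we have $F\le\gamma-7\kappa$. On $[B/4,B/2)$ we have $3\delta/4\le\sigma(F-\gamma)\le5\delta/4$. On $[B/2,B]$ we have $F\ge\gamma+7\kappa$. Now integrate $f_P'=(h+b)(F-\gamma)$. ∎

**Lemma 5 (Decoding from low records).** *If $Z_{1:m}$ is generated under $w$, then $w'$ has likelihood at least that of $w$ with probability at most $\exp(-m\mu\rho^2\|w-w'\|^2/8)$.*

*If $m\mu\rho^2\ge8$, the maximum-likelihood estimate of $I$ under $\xi_{\mathcal U,\mathcal V}$ is wrong with probability at most $N^2(2/L)^d$, averaged over the lists.*

*Proof.* By Markov's inequality, the first probability is at most the $m$-th power of the Bhattacharyya coefficient. Keeping only the levels low $(i,+)$, one minus this coefficient is at least
$$\frac\mu2\sum_i\big(e^{\rho w_i/2}-e^{\rho w_i'/2}\big)^2\ge\frac{\mu\rho^2}8\|w-w'\|^2.$$
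For a pair $(j,j')$ with $j\ne I$, the vector $u^j$ is uniform and independent of $(w,v^{j'})$. Since $\sum_{l\in\mathbb Z}e^{-l^2}<2$, we get $\mathbb E\exp(-\|w-u^j-v^{j'}\|^2)\le(2/L)^d$. A union bound over the pairs finishes the proof. ∎

**Lemma 6 (Regret of the ideal policy).** *Assume (1), and take any prior on $(u,\sigma,v)$. Suppose that some estimator of $\sigma$ from $Z_{1:m}$ errs with probability at most $\beta$. Then $\pi_{\rm TS}$ has regret at most $\bar B\delta(m+2\beta T)$. If $\delta^2\ge2\log T/T$, then $\pi_\star$ has regret at most $\bar B\delta(m+2\beta T)+3\bar B$.*

*Proof.* Consider $\pi_\star$, and let $\zeta=\mathbb P(\hat x(D_{1:T})\ne x^\star)$. This event requires the empirical distribution function to deviate by at least $3\delta/4$, in a given direction, at $x^\star$ or just below it. Hoeffding's inequality gives $\zeta\le2e^{-T\delta^2}\le2/T^2$.

The pairs $(H_{t-1},X_t)$ and $(H_{t-1},\hat x(D_{1:T}))$ have the same law. Hence $X_t\notin\{B/4,B/2\}$ with probability at most $\zeta$.

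Let $m<t\le T$. The records $Z_{1:m}$ are observed except with probability $T\zeta$. So some $H_m$-measurable $\bar x$ satisfies $\mathbb P(\bar x\ne x^\star)\le\beta+T\zeta$. Since $\mathbb P(X_t\ne\bar x)=\mathbb P(\hat x(D_{1:T})\ne\bar x)$, we obtain $\mathbb P(X_t\ne x^\star)\le2\beta+3T\zeta$. By Lemma 4, the regret is at most
$$\bar BT\zeta+\bar B\delta\big(m+2\beta T+3T^2\zeta\big),$$
which gives the claim. For $\pi_{\rm TS}$, replace $\hat x(D_{1:T})$ by $x^\star$, so that $\zeta=0$. ∎

For the next lemma, define a law $P_w^\circ$ that depends only on $w$. It has the low probabilities of the table, mass $\gamma-2\kappa$ at $B/4$, and mass $1-\gamma-3\kappa$ at $B/2$. The remaining mass is spread equally over the high levels.

**Lemma 7 (Small regret recovers $\sigma$ from $u+v$).** *Assume (1), and take any prior on $(u,\sigma,v)$. Let $\pi$ have regret at most $c_0/\delta$, where $c_0=10^{-6}\kappa\bar B$. Given $w$, run $\pi$ for $n=\lceil\kappa/(400\delta^2)\rceil$ periods on i.i.d. demands from $P_w^\circ$. Pick $t\le n$ uniformly, and output $1$ if $X_t\le3B/8$ and $-1$ otherwise. The output equals $\sigma$ with probability at least $0.9$.*

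*Proof.* By (1), $n\le T$ and $n\delta^2/\kappa\le1/200$. If the true demands were used, Lemma 4 would bound the error probability by $11c_0/(\bar Bn\delta^2)<0.01$.

We compare the true run with the simulated one. The laws $P_{u,\sigma,v}$ and $P_w^\circ$ agree on the low levels and have the same total high mass. An order below $3B/4$ does not distinguish among high levels. Its two observation laws therefore have $\chi^2$-divergence at most $\delta^2/(8\kappa)+\delta^2/(7\kappa)\le\delta^2/\kappa$.

Each high probability of $P_w^\circ$ is the average of the true high probabilities. By Lemma 1(a), a larger order adds at most
$$\frac{3d(6r\mu)^2}{0.7\mu}\le160\kappa r^2\tag{2}$$
to the divergence. By Lemma 4, the true run has at most $c_0/(\delta\bar B\kappa)$ such orders in expectation.

By the chain rule and $\mathrm{KL}\le\chi^2$, the KL divergence of the true law of $(u,\sigma,v,H_n)$ from the simulated law is at most
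$$n\delta^2/\kappa+160c_0/\bar B\le1/100.$$
Pinsker's inequality bounds the total variation distance by $0.08$. ∎

The last lemma adapts the rectangle method for set disjointness (Babai et al., 1986; Razborov, 1992). Let $Y$ be a finitely valued variable generated from $(u,\sigma,v)$ by a channel that does not involve the lists. With $(u,\sigma,v)$ uniform, put
$$\Lambda=\max\Big\{\mathbb E\frac{\mathbb P(u,\sigma\mid Y)}{\mathbb P(u,\sigma)},\ \mathbb E\frac{\mathbb P(v\mid Y)}{\mathbb P(v)}\Big\}.$$
In the *planted* experiment, $(u,\sigma,v)$ is drawn from $\xi_{\mathcal U,\mathcal V}$. In the *decoupled* experiment, it is uniform and independent of the lists. In both, the lists are random, and a wrapper receives $Y$ and a forecaster for $\xi_{\mathcal U,\mathcal V}$.

**Lemma 8 (Decoupling).** *The forecasters can be chosen so that, for every wrapper with budget $Q$, the laws of $(u,\sigma,v,Y,\text{output})$ in the two experiments are within total variation $4\sqrt{\Lambda KQ/N}$.*

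*Proof.* By Lemma 1(c), the number $\log\mathbb E[\phi_y\mid z]$ is determined by $z$ and $\mathcal U$, and it lies in a fixed unit interval. Round it to $p$ bits, with error at most $2^{-p-1}$. Do the same for $\log\mathbb E[\psi_y\mid z]$, which is determined by $z$ and $\mathcal V$. The exponential of the sum of the rounded values is a valid forecast. We use this forecaster.

Fix the wrapper's random seed. All rounded values together form a transcript $\tau$ of at most $2KQ$ bits, and the output is a function of $(Y,\tau)$. Each bit depends only on $Y$, the earlier bits and one list. Hence, given $Y$, there are at most $2^{2KQ}$ transcripts, and the pairs of lists that produce $\tau$ form a rectangle $\mathcal S\times\mathcal S'$.

Write $a=(u,\sigma)$ and $a^j=(u^j,\sigma^j)$. Let $f_1$ be the density of $a^I$ given $\mathcal U\in\mathcal S$, with respect to the uniform law. Define $f_2$ likewise for $v^J$ given $\mathcal V\in\mathcal S'$. Given $(a,v,Y)$, the transcript has probability $\mathbb P(\mathcal S)\mathbb P(\mathcal S')$ in the decoupled experiment. In the planted experiment the lists are still conditionally independent, and Bayes' rule gives the probability $\mathbb P(\mathcal S)f_1(a)\,\mathbb P(\mathcal S')f_2(v)$. The variables $(a,v,Y)$ have the same law in both experiments. The distance is thus at most
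$$\mathbb E\big(1-f_1(a)f_2(v)\big)_+\le\mathbb E\big(1-f_1(a)\big)_++\mathbb E\big(1-f_2(v)\big)_+,$$
with expectations taken in the decoupled experiment.

We have $(1-x)_+^2\le2(x\log x-x+1)$ for $x\ge0$. Convexity of KL and its superadditivity relative to a product law give
$$\sum_a\mathbb P(a)\big(1-f_1(a)\big)_+^2\le\frac2N\sum_{j=1}^N\mathrm{KL}\big(\mathrm{Law}(a^j\mid\mathcal S)\,\|\,\mathrm{Unif}\big)\le\frac2N\log\frac1{\mathbb P(\mathcal S)}.$$
Moreover, $\mathbb E\log(1/\mathbb P(\mathcal S))$ is at most the entropy of $\tau$ given $Y$, which is at most $2KQ\log2$.

In the decoupled experiment, $a$ and $\tau$ are independent given $Y$. By Cauchy–Schwarz,
$$\mathbb E\big(1-f_1(a)\big)_+=\mathbb E\sum_a\mathbb P(a)\,\frac{\mathbb P(a\mid Y)}{\mathbb P(a)}\,\big(1-f_1(a)\big)_+\le\sqrt{\Lambda\cdot\frac{4KQ\log2}N}.$$
The same bound holds for $f_2$, and adding the two proves the lemma. ∎

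#### B.2.2 Proof of the Theorem

For $\pi_\star$ take $1/r=\lfloor(T/(2\log T))^{1/4}\rfloor$, and for $\pi_{\rm TS}$ take $1/r=\lfloor T^{1/4}\rfloor$. With $\delta=r^2$, condition (1) holds for $T\ge T_0$. Set
$$N=256\cdot2^dKQ,\qquad L=\lceil2(N^2T)^{1/d}\rceil,\qquad m=\lceil8/(\mu\rho^2)\rceil.$$

By Lemma 5 and Markov's inequality, with probability at least $0.95$ the lists admit an estimator of $\sigma$ from $Z_{1:m}$ with error at most $20/T$. Call such lists good. For good lists, Lemma 6 bounds the benchmark's regret by
$$C(1+\delta m)\le CdL^2\le Cd\,(Q^2T)^{2/d}.$$

Suppose that $\pi$, with the forecasters of Lemma 8, has regret at most $c_0/\delta$ for all good lists. The procedure of Lemma 7 is then a wrapper with input $Y=w$ and budget $Q$. In the planted experiment it outputs $\sigma$ with probability at least $0.95\cdot0.9>0.85$. In the decoupled experiment, $\sigma$ is independent of $w$ and the lists, so this probability is $1/2$.

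Let $\mathcal N(w)$ be the number of pairs $(u,v)$ with sum $w$. Given $w$, these pairs are equally likely, so
$$\Lambda=\mathbb E\frac{L^d}{\mathcal N(w)}=\frac{(2L-1)^d}{L^d}\le2^d.\tag{3}$$
Lemma 8 bounds the difference of the two success probabilities by $1/4$, a contradiction. Hence some good lists force regret above $c_0/\delta$. This is at least $c\sqrt{T/\log T}$ for the first choice of $r$, and at least $c\sqrt T$ for the second. ∎

### B.3 Proof of Theorem 2

We use the theorem of Goldreich and Levin (1989): if polynomial-size circuits cannot recover $s$ from some side information with non-negligible probability, then they cannot predict $\langle g_0,s\rangle$ with non-negligible advantage from that information and an independent uniform $g_0$.

*The priors.* Take $1/r=\lfloor(T/(2\log T))^{1/4}\rfloor$ and $\delta=r^2$. Set
$$k=\lceil T^{\varepsilon/7}\rceil,\qquad d=k(8k+1),\qquad L=40d.$$
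Index the $d$ coordinates by $(j,i)$, with $0\le j\le8k$ and $1\le i\le k$. A binary matrix $G$ with rows $g_0,\dots,g_{8k}$ specifies the following prior.

- Draw $s$ uniformly from $\{0,1\}^k$, and set $v_{j,i}=g_{j,i}s_i$.
- Independently draw a uniform bit $\nu_0$ and Bernoulli$(1/8)$ bits $\nu_1,\dots,\nu_{8k}$. Set $\sigma=(-1)^{\nu_0}$.
- Draw the blocks $(u_{j,i})_{i\le k}$ independently, each uniform subject to $\sum_iu_{j,i}\equiv\nu_j\pmod2$.

Then $(u,\sigma)$ and $v$ are independent. The sum of block $j$ of $w$ has parity $\ell_j:=\langle g_j,s\rangle+\nu_j$. For large $T$ we have $d\le K\le T^\varepsilon$.

*Proof of (i).* It suffices to compute the probability of an arbitrary demand sequence. By Lemma 1(c), it is an expectation over $v$ times an expectation over $(u,\sigma)$. The first integrand is a product of functions of single bits $s_i$, so its expectation is a product of $k$ two-term sums.

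The second expectation factorizes over blocks, because $\sigma$ is a function of the parity of block $0$. Given its parity $\nu$, a block contributes a sum of the form
$$\sum_{x:\ \sum_ix_i\equiv\nu}\ \prod_i\varphi_i(x_i)=\frac12\prod_i\sum_{l<L}\varphi_i(l)+\frac{(-1)^\nu}2\prod_i\sum_{l<L}(-1)^l\varphi_i(l).$$
All numbers involved are rationals of polynomial length.

*Proof of (ii).* Let $m=\lceil8\log(6dT)/(\mu\rho^2)\rceil$. Summing the first bound of Lemma 5 over all $w'\ne w$, maximum likelihood recovers $w$ from $Z_{1:m}$ except with probability
$$\Big(1+\frac3{6dT}\Big)^d-1\le\frac1T.$$
The vector $w$ gives all the parities $\ell_j$. For uniform $G$, the Bhattacharyya and union bounds show that maximum likelihood recovers $s$ from $\ell_1,\dots,\ell_{8k}$ except with probability
$$2^k\Big(\frac{1+\sqrt7/4}2\Big)^{8k}\le2^{-k}\le\frac1T$$
for large $T$. Then $\ell_0$ gives $\sigma$.

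By Markov's inequality, for at least $95\%$ of matrices $G$ this estimator has error at most $40/T$. Let $\Xi_T$ consist of their priors. Lemma 6 bounds the ideal regret on $\Xi_T$ by $CdL^2\log(dT)\le Ck^6\log T$, which is at most $T^\varepsilon$ for large $T$.

*Proof of (iii).* Suppose that a polynomial-time policy has regret at most $c_0/\delta$ on all of $\Xi_T$, for infinitely many $T$. For these $T$ and uniform $G$, Lemma 7 gives a polynomial-time procedure that finds $\sigma$ from $(G,w)$ with probability above $0.85$. Here $P_w^\circ$ is rational and can be sampled with negligible error.

Write $u=\bar u+2U$ with $\bar u\in\{0,1\}^d$. Since $L$ is even, $U$ is uniform on $\{0,\dots,L/2-1\}^d$ and independent of $(G,s,\nu,\bar u)$. Coordinatewise,
$$w=(\bar u\oplus v)+2(U+\bar uv).$$
Replacing $w$ by $w'=(\bar u\oplus v)+2U$ changes the law of $(G,s,\nu,w)$ by at most $2d/L=0.05$ in total variation. Given $(G,s,\nu)$, the blocks of $\bar u\oplus v$ are independent and uniform subject to the parities $\ell_j$. Thus $w'$ can be sampled from $\ell_0,\dots,\ell_{8k}$ alone.

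Now take an instance $(g_j,\ell_j)_{1\le j\le8k}$ of Assumption 1 and a uniform $g_0$. Draw $\ell_0$ uniformly. The implied bit $\nu_0=\ell_0+\langle g_0,s\rangle$ is uniform and independent of $G$, $s$ and the other noise bits, as required. Sample $w'$ and run the procedure. It finds $\nu_0$, and hence $\langle g_0,s\rangle$, with probability above $0.8$.

Since $T\le k^{7/\varepsilon}$, this is a polynomial-size predictor for infinitely many $k$. By the Goldreich–Levin theorem, it contradicts Assumption 1. ∎

### B.4 Proof of Theorem 3

#### B.4.1 Upper bound

Realize the policy with independent Bernoulli$(\eta)$ coins that force the order $B$. The other orders are drawn from the residual kernel with independent randomness. Call all this randomness the seed. Let $\mathcal C\subset\{1,\dots,n\}$ be the set of forced periods, let $k=|\mathcal C|$, and write $D=D_{1:n}$.

Let $E\subset\mathcal Y^n$ be the set of sequences consistent with $H_n$. For a fixed seed, every sequence in $E$ generates the same history. The possible sets $E$ therefore partition $\mathcal Y^n$, and each determines $D_{\mathcal C}$. The target law of $D$ is $P_\xi(\cdot\mid E)$, and step 2 of Algorithm 1 samples from $P_0(\cdot\mid E)$.

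At the true demands, the density $W=P_\xi(D\mid E)/P_0(D\mid E)$ factorizes as
$$W=\underbrace{\frac{P_\xi(D\mid E)}{P(D\mid E)}}_{A_1}\cdot\underbrace{\frac{P_0(E\mid D_{\mathcal C})}{P(E\mid D_{\mathcal C})}}_{A_2}\cdot\frac{P(D)}{P_0(D)}\cdot\frac{P_0(D_{\mathcal C})}{P(D_{\mathcal C})},$$
where $P$ is the true task. Put $A_3=\widehat P(D_{\mathcal C})/P(D_{\mathcal C})$ and $V=\max\{n,K\}/\max\{k,K\}$. Parts (a) and (b) of Lemma 3 give
$$W\le A_1A_2A_3\cdot2^{(K+1)/2}4^K\,V^{(K-1)/2}.$$

Condition on $P$ and the seed. The variables $A_1$ and $A_2$ are likelihood ratios, so each has mean at most one. Hölder's inequality and Lemma 3(c) give
$$\mathbb E\big[(A_1A_2A_3)^{1/4}\mid P,\text{seed}\big]\le3^{(K-1)/2}.$$

Let $\alpha=(K-1)/8$. If $\eta n\le K$, then $V\le1/\eta_n$. Otherwise $\eta_n=\eta$, and Chernoff's bound on the event $k<\eta n/2$ gives
$$\mathbb EV^\alpha\le(2/\eta)^\alpha+e^{-\eta n/8}(n/K)^\alpha\le2(2/\eta)^\alpha,$$
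because $(\eta n/K)^\alpha\le e^{\alpha\eta n/K}\le e^{\eta n/8}$. Since $K\ge2$, a large enough absolute constant $C_*$ satisfies
$$\mathbb EW^{1/4}\le\tfrac12(C_*/\eta_n)^{(K-1)/8}.$$

With exact forecasts, Lemma 2 bounds the error in the first $n$ demands by $\mathbb E(W/M)^{1/4}\le\varepsilon/2$. The autoregressive extension adds no error. Finite precision multiplies the probability of each selection and extension by at least $\exp(-2T2^{-p})$, which adds at most $\varepsilon/2$. ∎

#### B.4.2 Lower bound

Use the random lists with
$$\delta=0,\qquad r^2=\frac d{\eta n},\qquad L=\Big\lfloor\sqrt{\frac\kappa{40\eta}}\Big\rfloor,\qquad N=\Big\lfloor\frac{(L/2)^{d/2}}{10}\Big\rfloor.$$
Then $r\le1/10$ and $n\mu\rho^2\ge\kappa/(4\eta L^2)\ge10$. Choose $c$ small enough that $L\ge600e^9$. We exhibit a test that exact completions usually pass and that the wrapper usually fails.

*Exact completions pass.* For a trajectory, let $F_i$ be the fraction of its first $n$ entries at low $(i,+)$ or high $(i,+)$. Put
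$$\hat u_i=\rho^{-1}\log\max\{1,F_i/(2\mu)\}.$$
The test is $\|\hat u-u\|^2\le d$.

For the true demands, $nF_i$ is binomial with success probability $2\mu\lambda^{u_i}$, where $1\le\lambda^{u_i}\le2$. Hence $\mathbb E(\hat u_i-u_i)^2\le1/(n\mu\rho^2)\le1/10$. By Markov's inequality, the true demands pass with probability at least $0.9$.

An exact completion $\widetilde D$ can be drawn together with an index $\widetilde I$ so that, given the lists, $(H_n,\widetilde I,\widetilde D)$ has the law of $(H_n,I,D_{1:T})$. All low records are observed. By Lemma 5, each of $I$ and $\widetilde I$ differs from the maximum-likelihood estimate with probability at most $0.01$. So $\widetilde D$ passes with probability at least $0.88$, averaged over the lists.

*The wrapper fails.* Apply Lemma 8 with $Y=(w,H_n)$. Given $w$, each of $u$ and $v$ determines the other, and the observation law at the order $B/2$ is fixed. As in (2), two tasks with the same $w$ have $\chi^2$-divergence at most $160\kappa r^2\le8r^2$. By convexity of $1/x$ and independence across periods,
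$$\mathbb E\Big[\frac{\mathbb P(u\mid w,H_n)}{\mathbb P(u\mid w)}\,\Big|\,w\Big]\le\max_{u,u'}\sum_H\frac{\mathbb P(H\mid u,w)^2}{\mathbb P(H\mid u',w)}\le(1+8\eta r^2)^n\le e^{8d}.$$
Since $\sigma$ is independent of $Y$, combining this with (3) gives $\Lambda\le(2e^8)^d$.

For every real $x$ we have $\sum_{l\in\mathbb Z}e^{-(l-x)^2}\le3$. A ball of radius $\sqrt d$ therefore contains at most $(3e)^d$ integer points. In the decoupled experiment the output is independent of $u$ given $Y$. By Cauchy–Schwarz, it passes with probability at most
$$\sqrt{\Lambda(3e/L)^d}\le0.1.$$
If $Q\le N/(256\Lambda K)$, Lemma 8 shows that it passes with probability at most $0.35$ in the planted experiment.

Given the lists and $H_n$, both the exact completion and the wrapper's output are independent of $u$. The wrapper's error, averaged over the lists, is therefore at least $0.88-0.35>1/2$, and some pair of lists attains this. Finally, for small enough $c$,
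$$\frac N{256\Lambda K}\ge(c/\eta)^{d/4}=(c/\eta)^{(K-2)/20}.\qquad∎$$
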